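# A Classification of Equational Invariants for Systems with Recursive Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traps and mutexes can prove safety for all instances of a recursively defined architecture because they are definable in the decidable logic WSκS. We ask which other invariants can be used in this way, and when no approximation is needed.

Every monoid $M$ yields an inductive invariant, obtained by checking the history of each component only up to the identities of $M$. These invariants subsume traps, modulo invariants and the marking equation. We prove that the invariant of $M$ is WSκS-definable for all parametric systems if and only if $M$ generates a locally finite variety and the invariant differs from the reachable set of at least one system. For finite $M$ this is a dichotomy. If $M$ belongs to the class **DS**, a defining formula is computable and the verification conditions are decidable. Otherwise the invariant is the reachable set itself, and they are undecidable. They are also undecidable for the conjunction of all linear place invariants.

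We further classify the finite libraries of deterministic behaviors that contain a write-once bit, with interaction types unrestricted. Parametric reachability over such a library is decidable if and only if its transition monoids belong to **DS**. The criterion can be checked in polynomial time, and when it holds the reachability relation is effectively WSκS-definable.

*Keywords:* Parameterized Verification, Structural Invariants, Finite Monoids

## 1. Introduction

A component-based system is given by two independent pieces of data. The *behavior* says what each component can do on its own. The *architecture* says which actions of which components must happen together.

Bozga, Iosif and Sifakis [1] describe infinite families of architectures by inductive definitions. They show that deadlock and reachability are undecidable for these families. They also give a sound verification method, which over-approximates the reachable markings by trap and mutex invariants. Both invariants are definable in WSκS, the weak monadic second-order logic of κ successors, over the trees that record how the definitions are unfolded. One satisfiability check then covers all instances.

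This leaves two questions. Which other structural invariants can be checked for all instances at once? And for which behaviors can one dispense with approximation, on every recursive architecture? We study both, and find that the same class of finite monoids governs them.

### 1.1. Running Example

A *buffer* over a finite alphabet $D$ has an empty state $\bot$, a state for each $d\in D$, and transitions $\bot\xrightarrow{in_d}d$ and $d\xrightarrow{out_d}\bot$. The interaction type $\mathsf{Move}_d=\langle out_d,in_d\rangle$ passes a letter to the next buffer. The type $\mathsf{Match}_d=\langle out_d,out_d\rangle$ removes equal letters from two buffers. The *comparator* is defined by the following rules, where $c$ ranges over $D$ and $\mathsf B^c(x)$ declares a buffer $x$ that initially holds $c$:

$$
\begin{aligned}
\mathit{Root}() &\leftarrow \exists x\,\exists y.\ \mathit{Pipe}(x)*\mathit{Pipe}(y)*\mathop{\ast}_{d\in D}\mathsf{Match}_d(x,y)\\
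\mathit{Pipe}(x)&\leftarrow \mathsf B^c(x)\\
\mathit{Pipe}(x)&\leftarrow \exists y.\ \mathsf B^c(x)*\mathit{Pipe}(y)*\mathop{\ast}_{d\in D}\mathsf{Move}_d(y,x)
\end{aligned}
$$

An instance consists of two pipelines whose contents, read from their heads, are nonempty words $v_1$ and $v_2$. All buffers can be emptied if and only if $v_1=v_2$.

Now let $D$ be a finite non-abelian group. By indexing $\mathit{Pipe}$ with group elements, we can keep only the instances in which $v_1$ and $v_2$ have different products. None of them can be emptied. Traps, mutexes and the full marking equation together fail to prove this, whereas the invariant that we associate with the group proves it (Example 1).

### 1.2. Contributions of this Work

For a monoid $M$, the invariant $\mathit{Inv}_M$ collects the markings that would be reachable if each component could check its own history only up to the identities of $M$. Our results are as follows.

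1. **Definable invariants (Theorem 4).** We determine all monoids, finite or infinite, whose invariant is WSκS-definable for every parametric system. Behaviors are arbitrary finite-state machines here. The finite monoids with this property are those of the class **DS**, which contains all finite groups, commutative monoids and idempotent monoids. For them the formula is computable. Every other finite monoid performs no abstraction at all. So, for a finite monoid, losing precision on a single system already makes the verification conditions decidable on all systems.

2. **Decidable behaviors (Theorem 5).** Fix a finite library of deterministic machines that contains a write-once bit, and allow arbitrary interaction types and recursive architectures. Parametric reachability is decidable exactly when the transition monoids of the machines are in **DS**. This is also exactly when WSκS-definable inductive invariants form a complete proof method. The same criterion characterizes decidability of deadlock, provided that distinct states of a machine enable different port sequences.

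3. **Linear invariants (Theorem 2).** Mutexes are special linear place invariants. It is undecidable whether all linear place invariants together prove a parametric system safe.

Section 2 fixes the model and Section 3 introduces the invariants. Section 4 proves the undecidability results. Section 5 proves the definability results and derives the two classifications. Section 6 discusses related work and Section 7 lists what remains open.

## 2. Component-based Systems

### 2.1. Definitions

A *machine* $(Q,P,T)$ has finite sets of states $Q$, ports $P$ and transitions $T\subseteq Q\times P\times Q$. It is *deterministic* if each state has at most one outgoing transition per port. We write $\mathit{Paths}(q,q')\subseteq T^*$ for the set of paths from $q$ to $q'$. Each port defines a binary relation on $Q$, and these relations generate the *transition monoid* of the machine.

A *signature* has finitely many component types and interaction types. Each component type $\mathsf C$ has a machine $(Q_{\mathsf C},P_{\mathsf C},T_{\mathsf C})$ as its behavior, and different types have disjoint states and ports. An interaction type is a nonempty tuple of ports.

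A *set of inductive definitions* (SID) is a finite set of rules

$$A(x_1,\dots,x_k)\leftarrow\exists y_1\dots\exists y_n.\ \varphi_1*\dots*\varphi_m .$$

Each $\varphi_i$ is a component atom $\mathsf C^q(z)$, an interaction atom $\mathsf I(z_1,\dots,z_\ell)$ or a predicate atom $B(z_1,\dots,z_\ell)$, over the variables of the rule. A *parametric system* is a signature together with a SID that has a nullary predicate $\mathit{Root}$.

A *rewriting tree* for $A$ is a finite tree whose root is labeled by a rule for $A$, and whose $i$-th subtree is a rewriting tree for the $i$-th predicate atom of that rule. Its *unfolding* is the formula obtained by substituting rule bodies for predicate atoms, with quantified variables renamed apart. An *instance* is a rewriting tree for $\mathit{Root}$. We discard predicates that occur in no instance.

**Assumption 1.** Variables have component types, and all atoms are well typed. The arguments of each atom and each rule head are pairwise distinct. Each rule has at most one component atom. In the unfolding of an instance, each variable occurs in exactly one component atom.

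Apart from the convention on distinct arguments, this is weaker than the assumptions of [1], where a variable can be passed to only one predicate atom. Our lower bounds respect that restriction as well. A rule with several component atoms abbreviates a rule that declares them through unary predicates.

### 2.2. Operational Semantics

The *components* of an instance are the variables of its unfolding. We identify each with the node that contains its component atom. A *marking* $m$ assigns a state to every component, and the component atoms give the initial marking $m_0$.

A *step* consists of an occurrence of an interaction atom $\mathsf I(u_1,\dots,u_\ell)$ in the unfolding and, for each $i$, a transition of $u_i$ labeled by the $i$-th port of $\mathsf I$. A *schedule* is any finite word of steps, executable or not. The *history* $w|_u$ of a component $u$ in a schedule $w$ is the sequence of transitions that $w$ assigns to $u$. A marking $m'$ is *reachable* from $m$ if some schedule $w$ satisfies

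$$w|_u\in \mathit{Paths}(m(u),m'(u))\quad\text{for every component }u.\tag{1}$$

This is reachability in the Petri net of [1], which has a place $q[u]$ for each state $q$ of each component $u$, and the steps as its transitions. We write $\mathit{Reach}$ for the set of markings reachable from $m_0$.

A *reachability query* specifies states $q_1,\dots,q_k$. Its error markings are those in which $k$ distinct components occupy these states. The error markings of a *deadlock query* are those that enable no step. Each query asks whether some instance has an error marking in $\mathit{Reach}$.

### 2.3. Definable Properties

A *property* assigns a set of markings to each instance. An instance with a marking is a finite labeled tree. A property is *definable* if the corresponding set of trees is definable in WSκS, where κ bounds the number of predicate atoms in a rule. Definability is effectively equivalent to recognizability by a finite tree automaton, and satisfiability is decidable [3].

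The relation "variable $x$ of the rule at node $n$ denotes component $u$" is definable, because it amounts to connectivity along parameter passing. Hence the initial marking, the one-step relation and both kinds of error markings are definable, as in [1]. The logic of [1] gives no model to an instance that declares the same interaction twice. This condition is definable too, so such instances can be excluded without affecting our results.

The *verification condition* of an invariant for an error property states that no instance has a marking that belongs to both.

## 3. Equational Invariants

### 3.1. Definition and Examples

For a monoid $M$ and words $\pi,\pi'$ over a finite alphabet $\Sigma$, write $\pi\equiv_M\pi'$ if $h(\pi)=h(\pi')$ for every morphism $h:\Sigma^*\to M$. In other words, $\pi=\pi'$ is an identity of $M$. The relation $\equiv_M$ is a congruence, and it is preserved by morphisms between free monoids.

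**Definition 1.** A marking $m$ belongs to $\mathit{Inv}_M$ if there are a schedule $w$ and paths $\pi_u\in\mathit{Paths}(m_0(u),m(u))$ such that $w|_u\equiv_M\pi_u$ for every component $u$. We call $w$ a *witness* for $m$.

The monoid $M$ is *exact* if $\mathit{Inv}_M=\mathit{Reach}$ in every instance of every parametric system. It is *finitary* if $\equiv_M$ has finitely many classes on every finite alphabet, that is, if $M$ generates a locally finite variety.

A *trap* is an initially marked set of places such that every step with an input place in the set also has an output place in it. View markings as 0/1 vectors indexed by places. Let $\mathit{Lin}$ be the set of markings $m$ such that $m-m_0$ is a rational linear combination of the effects of steps. These are the markings that satisfy all linear place invariants, including the mutexes of [1].

**Proposition 1.** *For every monoid $M$, the set $\mathit{Inv}_M$ contains $m_0$ and is closed under firing steps. Moreover:*

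1. *Let $U=\{1,a,b\}$ be the monoid with $xy=y$ for $y\ne1$. Every marking in $\mathit{Inv}_U$ marks every trap.*
2. *Every marking in $\mathit{Inv}_{\mathbb Z/k\mathbb Z}$ satisfies the marking equation modulo $k$.*
3. *If $M$ satisfies no identity $x^i=x^j$ with $i\neq j$, as for $M=(\mathbb N,+)$, then every marking in $\mathit{Inv}_M$ satisfies the marking equation over $\mathbb N$. In particular, $\mathit{Inv}_M\subseteq\mathit{Lin}$.*

*Proof.* The empty schedule is a witness for $m_0$. Since $\equiv_M$ is a congruence, appending a step enabled in $m$ to a witness for $m$ gives a witness for the next marking.

(1) Suppose that $\pi\equiv_U\pi'$ and let $S$ be a set of letters. Then either both words avoid $S$, or they have the same last letter from $S$. To see this, map one letter of $S$ to $a$, the rest of $S$ to $b$, and all other letters to $1$.

Let $w$ be a witness for $m$ and let $\sigma$ be a trap. If no step of $w$ has an input or output place in $\sigma$, pick an initially marked place $q[u]\in\sigma$. The path $\pi_u$ has no transition incident to $q$, so $m(u)=q$. Otherwise, the last such step has an output place $q[u]\in\sigma$. The last transition incident to $q$ in $w|_u$, and hence in $\pi_u$, has target $q$. Again $m(u)=q$.

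(2, 3) Map one transition to a variable $x$ and erase the others. This shows that each transition occurs equally often in $w|_u$ and $\pi_u$, modulo $k$ in case (2) and exactly in case (3). So the numbers of occurrences of the steps in $w$ solve the marking equation. ∎

Invariants can be combined, since $\mathit{Inv}_{M\times N}\subseteq \mathit{Inv}_M\cap\mathit{Inv}_N$. The next lemma shows that they can carry information about order through unboundedly many components.

**Lemma 1.** *If the marking with all buffers empty belongs to $\mathit{Inv}_M$ in the comparator instance with contents $v_1,v_2$, then $v_1\equiv_M v_2$.*

*Proof.* Let $\mathrm{in}$ and $\mathrm{out}$ be the morphisms that map a word of buffer transitions to the letters received and sent. Every path $\pi$ from $c$ to $\bot$ satisfies $\mathrm{out}(\pi)=c\cdot\mathrm{in}(\pi)$. A witness $w$ therefore satisfies $\mathrm{out}(w|_x)\equiv_M c\cdot\mathrm{in}(w|_x)$ for each buffer $x$ that initially holds $c$.

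The word $\mathrm{in}(w|_x)$ equals $\mathrm{out}(w|_y)$ if $y$ feeds $x$, and is empty if no buffer feeds $x$. By induction, the output of the head of pipeline $i$ is $\equiv_M$-equivalent to $v_i$. The two heads have the same output in $w$. ∎

**Example 1** (contd. from §1.1). Let $D$ be a finite group. By Lemma 1, $\mathit{Inv}_D$ excludes the all-empty marking whenever $v_1$ and $v_2$ have different products.

If $gh\ne hg$, one such instance has the two-letter contents $v_1=gh$ and $v_2=hg$. There the all-empty marking satisfies the marking equation: take each of $\mathsf{Match}_g$ and $\mathsf{Match}_h$ once, and move the second letter of each pipeline once.

The marking also marks every trap. A trap without any $\bot$ place would contain no place of a head, because of the $\mathsf{Match}$ steps. It would then contain no other place, because of the $\mathsf{Move}$ steps. But a trap is nonempty. ■

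### 3.2. The Class DS

An element $s$ of a monoid $N$ is a *factor* of $e$ if $e\in NsN$. A finite monoid belongs to **DS** if the factors of each idempotent are closed under multiplication.

Let $B_2^1$ be the monoid of partial maps on $\{0,1\}$ generated by $a:0\mapsto1$ and $b:1\mapsto0$, composed from left to right. It is the transition monoid of the token-ring station of [1], that is, of a buffer over one letter. We use the following classical facts.

**Fact 1** ([6]; see [5, §2 and Proposition 2]). *The class **DS** is closed under finite products and submonoids. For a finite monoid $N$ and $\omega=|N|!$, the following are equivalent:*

1. *$N\in\mathbf{DS}$;*
2. *$(ese)^\omega=e$ for every idempotent $e$ and every factor $s$ of $e$;*
3. *$B_2^1$ is not a quotient of a submonoid of $N\times N$.*

**Lemma 2.** *If all identities of $M$ hold in some finite monoid $N\notin\mathbf{DS}$, then $M$ is exact.*

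*Proof.* By Fact 1, the identities of $M$ hold in $B_2^1$. Fix a machine. For each state $r$, define $h_r:T^*\to B_2^1$ by sending transitions that enter $r$ from another state to $a$, transitions that leave $r$ for another state to $b$, loops at $r$ to $ba$, and all other transitions to the identity.

The maps $h_r(t)$ act coordinatewise on $\{0,1\}^Q$. On the indicator vector of a state $q$, this action is defined exactly when $q$ is the source of $t$, and it then gives the indicator vector of the target of $t$. So the values $h_r(\pi)$, for $r\in Q$, determine whether $\pi\in\mathit{Paths}(q,q')$. Hence $\mathit{Paths}(q,q')$ is a union of $\equiv_M$-classes, and Definition 1 reduces to (1). ∎

## 4. Decision Problems

### 4.1. Undecidability Results

A *library* is a finite set of machines. A parametric system is *over* a library if the behavior of each component type is a renamed copy of a member of the library. Interaction types are unrestricted. The *write-once bit* is the machine with transitions

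$$0\xrightarrow{zero}0,\qquad 0\xrightarrow{set}1,\qquad 1\xrightarrow{one}1 .$$

A deterministic machine is *reduced* if distinct states enable different sets of port sequences.

**Definition 2.** The *square* of a deterministic machine is the graph on $Q\times Q$ with an edge $(q_1,q_2)\xrightarrow{p}(q_1',q_2')$ whenever $q_i\xrightarrow{p}q_i'$ for $i=1,2$. For a strongly connected component $K$ of the square, let $P_K$ be the set of ports that label edges within $K$. The machine is *closed* if, for every $K$ and every $p\in P_K$, each pair in $K$ has an outgoing $p$-edge that stays in $K$.

Closedness can be checked in polynomial time. Deterministic machines whose only cycles are self-loops are closed, and so are machines whose ports permute the states. A buffer is not closed.

**Theorem 1.** *Let a library contain the write-once bit and a deterministic machine that is not closed. Then reachability queries over the library are undecidable. If that machine is reduced, so are deadlock queries.*

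**Theorem 2.** *Let $X$ assign to each parametric system a property with $\mathit{Reach}\subseteq X\subseteq\mathit{Lin}$. Then the verification conditions of $X$ for reachability queries are undecidable.*

Both proofs reduce from Post's correspondence problem [8]. Its input is a list of pairs $(f_j,g_j)$ of nonempty words over $\{0,1\}$. The question is whether some nonempty index sequence $J$ gives equal concatenations $f_J=g_J$. The construction for Theorem 1 is in §4.2, and the proofs follow in §4.3 and §4.4.

### 4.2. Simulation of a Handshake by a Machine that is not Closed

Fix a deterministic machine $(Q,P,T)$ that is not closed.

**Lemma 3.** *There are a pair $s=(s_1,s_2)$ and words $\alpha,\gamma\in P^*$ such that, in the square:*

1. *some interleaving of $\alpha$ and $\gamma$ labels a path from $s$ to $s$;*
2. *no path from $s$ to $s$ has a label that contains $\alpha$ as a contiguous factor.*

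*Proof.* Choose $K$, $t\in K$ and $p\in P_K$ such that $t$ has no $p$-edge within $K$. For $z\in P_K^*$, let $S(z)$ be the set of pairs from which $z$ can be read without leaving $K$.

Suppose that $t'\in S(z)$. Extend $z$ by the label of a path within $K$ that continues the run from $t'$ to $t$, and then by $p$. By determinism, this removes $t'$ from $S(z)$, and it adds no pair. Repeating this gives $\alpha\in P_K^*$ with $S(\alpha)=\emptyset$. Any $s\in K$ now satisfies (2), because a path from $s$ to $s$ stays in $K$.

Each letter of $\alpha$ labels an edge within $K$. By strong connectivity, some path from $s$ to $s$ visits such edges in order. Let $\gamma$ consist of the remaining letters of its label. ∎

Insert a letter $\#$ after every letter of every $f_j$ and $g_j$. This preserves the solutions, and makes adjacent letters of $f_J$, and of $g_J$, different.

A *channel* consists of $2|Q|$ copies of the machine, indexed by $(i,q)\in\{1,2\}\times Q$. Copy $(i,q)$ starts in $s_i$. The index $q$ matters only for deadlock queries. We use six channels $H_{c,1}$ and $H_{c,2}$, for $c\in\{0,1,\#\}$, and give every copy its own component type.

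A *thread* is a sequence of bits $b_0,\dots,b_n$, initially $0$, together with $n$ interactions called *instructions*. The $k$-th instruction joins the port $one$ of $b_{k-1}$, the port $set$ of $b_k$, and some further ports. Thus instructions fire only after $b_0$ has been set, in order, and at most once each. The instruction "$p$ on $H$" has as its further ports the port $p$ of all copies in channel $H$.

We use two threads. For a letter $c$, the *burst* of thread 1 executes $\alpha$ on $H_{c,1}$ and then $\gamma$ on $H_{c,2}$, with one instruction per letter. The burst of thread 2 executes $\gamma$ on $H_{c,1}$ and then $\alpha$ on $H_{c,2}$.

Let $\mathsf{Start}=\langle set\rangle$ and $\mathsf{Join}=\langle one,one,set\rangle$, and let $\mathbf z$ list the copies in all channels. The SID has the following rules, for $\iota\in\{0,1\}$ and all indices $j$:

$$
\begin{aligned}
\mathit{Root}()&\leftarrow\exists x_1\,x_2\,\mathbf z.\ \mathsf{Start}(x_1)*\mathsf{Start}(x_2)*G_0(x_1,x_2,\mathbf z)\\
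G_\iota(x_1,x_2,\mathbf z)&\leftarrow\exists y_1\,y_2\,\mathbf b.\ \theta_j*G_1(y_1,y_2,\mathbf z)\\
G_1(x_1,x_2,\mathbf z)&\leftarrow\exists d.\ \mathsf{Join}(x_1,x_2,d)*\theta
\end{aligned}
$$

The formula $\theta_j$ extends thread 1 from $x_1$ to $y_1$ by the bursts for the letters of $f_j$, and thread 2 from $x_2$ to $y_2$ by the bursts for the letters of $g_j$. It declares these instructions, the bits $x_1,x_2$ and the intermediate bits $\mathbf b$. The formula $\theta$ declares $x_1$, $x_2$, the copies $\mathbf z$, and a bit $d$ of a type of its own. All bits start in $0$. Instances correspond to nonempty index sequences $J$.

**Lemma 4.** *In the instance for $J$, a marking with $d$ set and all copies in their initial states is reachable if and only if $f_J=g_J$.*

*Proof.* "⇐" Start both threads and run their bursts in pairs. On each of the two channels involved, use the interleaving from Lemma 3(1), which returns all copies to their initial states. Then fire $\mathsf{Join}$.

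"⇒" Since $d$ is set, all instructions have fired. The ports executed on each channel label a path from $s$ to $s$ in the square.

Consider the $k$-th burst of thread 1, for a letter $c$. By Lemma 3(2), its execution of $\alpha$ on $H_{c,1}$ is interrupted by an instruction of thread 2 on the same channel. That instruction belongs to a burst of thread 2 for $c$, say the $\lambda(k)$-th burst of that thread.

The bursts of a thread run one after another, so $\lambda$ is non-decreasing. Adjacent letters of $f_J$ differ, so $\lambda(k)\ne\lambda(k+1)$. Hence $f_J$ is a subsequence of $g_J$. The same argument on the channels $H_{c,2}$ shows that $g_J$ is a subsequence of $f_J$. ∎

### 4.3. Proof of Theorem 1

The bit $d$ and the copies have their own types, so the condition in Lemma 4 is a reachability query. This proves the first claim.

For deadlock, assume that the machine is reduced. For each copy $(i,q)$ with $q\neq s_i$, choose a shortest port sequence $\tau p$, with $p\in P$, that is enabled in exactly one of $s_i$ and $q$. Then $\tau$ is enabled in both. Call the copy *positive* if $\tau p$ is enabled in $s_i$, and *negative* otherwise. Add the following to the last rule:

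- a third thread, with first bit $d$ and last bit $d'$, which executes $\tau p$ on each positive copy and $\tau$ on each negative copy, addressing one copy at a time;
- an alarm bit, initially $0$, and for each negative copy an interaction that joins $one$ of $d'$, $set$ of the alarm bit and $p$ of that copy;
- the unary interactions $zero$ on $d'$ and $one$ on the alarm bit.

Suppose that $f_J=g_J$. Reach the marking of Lemma 4 and run the third thread. All thread bits are now set, the alarm bit is not, and no negative copy enables its port $p$. This is a deadlock.

Conversely, consider a reachable deadlock. The two new unary interactions are disabled, so $d'$ is set and the alarm bit is not. Thus all three threads have finished and no alarm interaction has fired.

When $\mathsf{Join}$ fired, the copies $(i,\cdot)$ of a given channel were in a common state $q$. Suppose that $q\ne s_i$. If copy $(i,q)$ is positive, the third thread could not have finished. If it is negative, its alarm interaction is now enabled. Both are impossible. So all copies were in their initial states, and $f_J=g_J$ by Lemma 4. ∎

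### 4.4. Proof of Theorem 2

We use the original words over $\{0,1\}$. A *cell* is the machine

$$0\xrightarrow{in}2\xrightarrow{out}1\xrightarrow{out}0,\qquad 0\xrightarrow{stop}\mathit{halt}\xrightarrow{ack}\mathit{done}.$$

Its initial state $\delta\in\{0,1\}$ is its *digit*. In a *chain*, each cell is linked to the next by interactions $\langle out,in\rangle$ and $\langle ack,stop\rangle$. The first cell has a unary interaction $\langle stop\rangle$ and no interaction on $in$.

The instance for $J$ has two chains, whose digits spell $1f_J0$ and $1g_J0$. Their last cells are linked by $\langle out,out\rangle$. They also take part in an interaction $\langle ack,ack,set\rangle$ with a write-once bit $d$, initially $0$. A SID shaped like the one in §4.2 generates these instances: the first rule declares the leading cells, the rule for $j$ appends the cells for $f_j$ and $g_j$, and the last rule declares the final cells and $d$. The error markings are those with $d$ set.

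Let $m\in\mathit{Lin}$ be an error marking, and fix rational step counts that solve its marking equation. The interaction with $d$ has count $1$, so both last cells are in state $\mathit{done}$. A cell in that state has $stop$ count $1$, which forces its predecessor into $\mathit{done}$. Hence all cells are in $\mathit{done}$.

The equations for the states $2$ and $1$ of a cell with digit $\delta$ now give

$$\#out=2\cdot\#in+\delta .$$

The first cell has $\#in=0$. So the $out$ count of the $k$-th cell is the number $n_k$ written in binary by the first $k$ digits. The last cells have equal $out$ counts and both numerals start with $1$, so $f_J=g_J$.

Conversely, let $f_J=g_J$, and put $n_0=0$. The $k$-th cell of each chain can execute $out^\delta(in\ out\ out)^{n_{k-1}}$ and end in state $0$. The links that use $in$ and $out$ connect all cells into one simple path, and neighbors agree on the number of their joint steps. These local runs therefore merge into a firing sequence: go along the path, and insert the steps of each link among those of the preceding link as the cell between them prescribes. Then fire the $stop$ and $ack$ interactions and set $d$.

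Thus $\mathit{Reach}$ and $\mathit{Lin}$, and so also $X$, contain an error marking exactly when $f_J=g_J$. ∎

## 5. Parametric Verification using Equational Invariants

A subtree of an instance shares boundedly many components with the rest. However, a schedule may switch between the two sides arbitrarily often, and the reduction in §4.2 exploits such unbounded alternation. We show that over **DS** boundedly many switches suffice. Each subtree then has a finite summary, from which we build a tree automaton.

### 5.1. Bounding the Number of Switches

**Lemma 5.** *For each $N\in\mathbf{DS}$ one can compute a number $r$ with the following property. Let $\Sigma=\Sigma_1\uplus\Sigma_2$, let $h:\Sigma^*\to N$ be a morphism, and let $w\in\Sigma^*$. Then there is a word*

$$w'=v_0w_1v_1\cdots w_rv_r,\qquad w_j\in\Sigma_1^*,\quad v_j\in\Sigma_2^*,$$

*that has the same projections on $\Sigma_1$ and on $\Sigma_2$ as $w$, and satisfies $h(w')=h(w)$.*

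*Proof.* Let $\omega=|N|!$. By Ramsey's theorem, we can compute $R$ such that every coloring of the pairs of an $R$-element set with $|N|^2$ colors has a monochromatic subset of size $2\omega+2$. Put $r=5R$.

A *switch* is a position between two adjacent letters from different sides. Among the words with the same projections and the same image as $w$, let $w'$ have the fewest switches. It suffices to show that $w'$ has fewer than $r$ switches.

Suppose otherwise, and select the 5th, 10th, …, $5R$-th switches. The factor $x$ between any two selected positions has at least four switches in its interior. Let $\tilde x$ be its projection on $\Sigma_1$ followed by its projection on $\Sigma_2$. Color the pair of positions with $(h(x),h(\tilde x))$.

A monochromatic subset gives a factor $x_0x_1\cdots x_{2\omega}$ of $w'$ and elements $e,s$ with $h(x_i)=e$ and $h(\tilde x_i)=s$ for all $i$. Also $h(x_0x_1)=e$, so $e$ is idempotent.

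The image of each letter of $x_1$ is a factor of $e$, and $s$ is a product of such images. Since $N\in\mathbf{DS}$, the element $s$ is a factor of $e$. By Fact 1,

$$h(x_0\,\tilde x_1\,x_2\,\tilde x_3\cdots\tilde x_{2\omega-1}\,x_{2\omega})=(ese)^\omega=e=h(x_0x_1\cdots x_{2\omega}).$$

So replacing $x_i$ by $\tilde x_i$ for all odd $i$ preserves the image of $w'$. It also preserves both projections. Each replacement removes at least four switches and creates at most three, one inside $\tilde x_i$ and two at its ends. This contradicts the choice of $w'$. ∎

### 5.2. From Rewriting Trees to Tree Automata

Fix a parametric system and, for each component type $\mathsf C$, a morphism $\eta:T_{\mathsf C}^*\to N_{\mathsf C}$ to a finite monoid. A *decorated tree* is a rewriting tree in which each node $u$ with a component atom of type $\mathsf C$ also carries a value $\mu(u)\in N_{\mathsf C}$. A decorated instance is *realizable* if some schedule $w$ satisfies $\eta(w|_u)=\mu(u)$ for every component $u$.

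A component type is *shared* if, in some instance, a component of that type occurs in interaction atoms of two different nodes.

**Theorem 3.** *If $N_{\mathsf C}\in\mathbf{DS}$ for every shared type $\mathsf C$, then one can compute a finite tree automaton that recognizes the realizable decorated instances.*

For a predicate $A(x_1,\dots,x_k)$, call a parameter *tracked* if the monoid of its type is in **DS**. Let $N_A\in\mathbf{DS}$ be the product of the monoids of the tracked parameters. Let $r$ be the number that Lemma 5 gives for $N_A$.

Let $t$ be a decorated tree for $A$. The variables of its unfolding are the parameters and the quantified variables, which we call *inner*. By Assumption 1, every inner variable $y$ has its component atom in $t$, and so has a value $\mu(y)$. A parameter has a value in $t$ if its component atom is in $t$. Schedules of $t$ and their histories are defined as for instances.

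**Definition 3.** The *summary* of $t$ consists of the predicate $A$, the partial assignment of values to its parameters, and the set of all matrices

$$\big(\eta(w_j|_{x_i})\big)_{1\le j\le r,\ 1\le i\le k},$$

where $w_1,\dots,w_r$ are schedules of $t$ such that $\eta((w_1\cdots w_r)|_y)=\mu(y)$ for every inner variable $y$.

There are finitely many summaries. The summary of a given tree is computable. Indeed, the tuples $(\eta(w|_y))_y$, indexed by all variables of $t$, form a submonoid of a finite product, generated by the tuples of single steps. It suffices to compute this submonoid and inspect all $r$-tuples of its elements.

Two decorated trees $t,t'$ for $A$ are *interchangeable* if, for every decorated instance $\mathcal K[\cdot]$ with a hole for $A$, the instance $\mathcal K[t]$ is realizable exactly when $\mathcal K[t']$ is. Contexts compose, so interchangeability is a congruence on decorated trees.

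**Lemma 6.** *Decorated trees with the same summary are interchangeable.*

*Proof.* Let $t$ and $t'$ have the same summary, and let $w$ realize $\mathcal K[t]$. Let $\Sigma_1$ contain the steps whose interaction atom is in $t$, and $\Sigma_2$ the other steps. A component that takes part in steps of both kinds is denoted by a parameter of $A$ and has a shared type. It is therefore tracked.

Apply Lemma 5 to the morphism into $N_A$ that records the $\eta$-images of the histories of the tracked parameters. We obtain a schedule $v_0w_1v_1\cdots w_rv_r$ in which these images are unchanged. Every other component takes part in steps of only one kind, so its history is unchanged. Hence the new schedule realizes $\mathcal K[t]$, and the matrix of $w_1,\dots,w_r$ belongs to the summary of $t$.

Choose schedules $w_1',\dots,w_r'$ of $t'$ that put the same matrix in the summary of $t'$. We check that $v_0w_1'v_1\cdots w_r'v_r$ realizes $\mathcal K[t']$:

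- The inner variables of $t'$ receive their values, by Definition 3.
- Each parameter has the same required value as before, and each of the $2r+1$ blocks contributes the same monoid element to it as before.
- The remaining components occur only in the blocks $v_j$, which have not changed.

The converse implication is symmetric. ∎

*Proof of Theorem 3.* We compute a finite set $\mathcal R$ of decorated trees with pairwise distinct summaries, starting from the empty set. Suppose that a node label $\rho$ and trees $t_1,\dots,t_n\in\mathcal R$, with $n\ge0$, form a decorated tree $\rho(t_1,\dots,t_n)$ whose summary does not yet occur in $\mathcal R$. Then add this tree to $\mathcal R$. The process stops, since there are finitely many summaries.

Take $\mathcal R$ as the state set of a bottom-up automaton. On label $\rho$ and states $t_1,\dots,t_n$, it moves to the member of $\mathcal R$ that has the summary of $\rho(t_1,\dots,t_n)$. By Lemma 6, the congruence property and induction, every decorated tree is interchangeable with the state reached on it. As final states, take the realizable instances in $\mathcal R$. These are the trees for $\mathit{Root}$ whose summary has a nonempty set of matrices. ∎

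### 5.3. Verification Conditions

**Proposition 2.** *If the monoids $T_{\mathsf C}^*/{\equiv_M}$ are finite and in **DS** for all component types, then $\mathit{Inv}_M$ is definable. For finite $M\in\mathbf{DS}$ this always holds, and a formula is computable.*

*Proof.* Let $\eta$ be the quotient morphisms. A marking $m$ belongs to $\mathit{Inv}_M$ exactly when the instance has a realizable decoration $\mu$ such that

$$\mu(u)\in\eta\big(\mathit{Paths}(m_0(u),m(u))\big)\quad\text{for every component }u.$$

The formula guesses $\mu$ with set variables, checks realizability by Theorem 3, and checks the displayed condition at each node. The sets $\eta(\mathit{Paths}(q,q'))$ are computed by a search in $Q_{\mathsf C}\times N_{\mathsf C}$.

For finite $M$, the monoid $T_{\mathsf C}^*/{\equiv_M}$ is the image of the product of all morphisms $T_{\mathsf C}^*\to M$. It is thus a computable submonoid of a finite power of $M$, and belongs to **DS** when $M$ does. ∎

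This formula can be conjoined with any other definable invariant, such as the mutex invariant of [1], which we do not claim to subsume. A different choice of $\eta$ gives an exact result, with no assumption of determinism.

**Proposition 3.** *If the transition monoid of every shared type is in **DS**, then the reachability relation between markings is effectively definable. In particular, reachability and deadlock queries are decidable.*

*Proof.* Let $\eta$ send each transition to the relation defined by its port. We claim that $m'$ is reachable from $m$ exactly when some realizable decoration $\mu$ satisfies $(m(u),m'(u))\in\mu(u)$ for all $u$.

A schedule satisfying (1) gives such a decoration. Conversely, let $w$ realize $\mu$. For each $u$, there is a path from $m(u)$ to $m'(u)$ with the same ports as $w|_u$. Replace the transitions of $u$ in $w$ by those of this path. Doing so for all $u$ gives a schedule satisfying (1). The formula is now built as in Proposition 2. ∎

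Components whose type is not shared may have arbitrary finite-state behaviors. Since the whole relation is definable, one can also decide, for example, whether every instance can always return to its initial marking.

### 5.4. The Classification Theorems

**Theorem 4.** *Let $M$ be a monoid.*

1. *$\mathit{Inv}_M$ is definable for every parametric system if and only if $M$ is finitary and not exact.*
2. *If $M$ is finite and in **DS**, then a defining formula is computable, and the verification conditions of $\mathit{Inv}_M$ are decidable for all definable error properties.*
3. *If $M$ is finite and not in **DS**, then $M$ is exact, and its verification conditions are undecidable for reachability and for deadlock queries.*
4. *If $M$ satisfies no identity $x^i=x^j$ with $i\ne j$, then its verification conditions for reachability queries are undecidable.*

*Proof.* (1) "⇐" Each monoid $\Sigma^*/{\equiv_M}$ is finite. It satisfies the identities of $M$, because $\equiv_M$ is preserved by morphisms between free monoids. As $M$ is not exact, Lemma 2 shows that it belongs to **DS**. Proposition 2 applies.

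"⇒" Consider the comparator over any nonempty finite alphabet $D$. The instances whose all-empty marking belongs to $\mathit{Inv}_M$ are recognized by a deterministic bottom-up tree automaton. Color each word in $D^+$ with the state that the automaton reaches on its $\mathit{Pipe}$ tree.

The instance with contents $(v,v)$ is accepted, because it can be emptied. So the instance with contents $(v,v')$ is accepted whenever $v$ and $v'$ have the same color. By Lemma 1, words of the same color are $\equiv_M$-equivalent. Hence $M$ is finitary. Moreover, some distinct words have the same color. Their instance is accepted but cannot be emptied, so $M$ is not exact.

(2) This follows from Proposition 2 and the decidability of WSκS.

(3) Apply Lemma 2 with $N=M$, and then Theorem 1 to the write-once bit and a buffer, which is reduced and not closed.

(4) This follows from Proposition 1 and Theorem 2. ∎

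**Theorem 5.** *Let $\mathcal L$ be a finite library of deterministic machines that contains the write-once bit. The following are equivalent:*

1. *every machine in $\mathcal L$ is closed;*
2. *every machine in $\mathcal L$ has its transition monoid in **DS**;*
3. *$\mathit{Reach}$ is definable for every parametric system over $\mathcal L$;*
4. *for every reachability query over $\mathcal L$ with a negative answer, some definable inductive invariant excludes its error markings;*
5. *reachability queries over $\mathcal L$ are decidable.*

*These conditions imply that deadlock queries over $\mathcal L$ are decidable. The converse holds if all machines in $\mathcal L$ are reduced.*

*Proof.* (1)⇒(2) Let $e$ be an idempotent in the transition monoid of a closed machine, and let $s,t$ be factors of $e$. Some port word with value $e$ contains a word with value $s$, and another contains a word with value $t$. Their concatenation $x$ has value $e$. The element $st$ is then the value of a word $z$ that uses only ports of $x$.

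Let $I$ be the image of the partial map $e$. For $q,q'\in I$, the word $x$ labels a cycle at $(q,q')$ in the square. By closedness, $zx$ can be read from $(q,q')$ without leaving its strongly connected component. If $q\ne q'$, that component contains no diagonal pair, since only diagonal pairs are reachable from a diagonal pair.

Thus $zx$ is defined on all of $I$ and is injective on it. It maps $I$ into $I$, so it permutes $I$. Therefore $x(zx)^{|Q|!}$ has value $e$, and $st$ is a factor of $e$.

(2)⇒(3) This is Proposition 3, which also gives the decidability of deadlock queries.

(3)⇒(4) Take $\mathit{Reach}$ as the invariant.

(4)⇒(5) Run two searches in parallel. The first enumerates instances and looks for a reachable error marking. The second enumerates WSκS formulas and checks whether one contains the initial markings, is closed under steps and excludes the error markings. Each check is decidable, and by (4) one of the searches succeeds.

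(5)⇒(1) This is Theorem 1, which also gives the converse for deadlock queries. ∎

## 6. Related Work

The model, the queries and the use of WSκS over rewriting trees come from [1], which builds on the parametric trap and mutex invariants of [2]. Esparza, Raskin and Welzel compute readable parametric invariants [11], and treat inductive invariants with a bounded number of clauses in regular model checking [12]. These works show that particular classes of invariants can be handled automatically. Theorem 4 determines which members of a whole family are definable.

Modulo invariants of a single Petri net are due to Desel, Neuendorf and Radola [4]. The closest predecessor of Definition 1 that we know is the work of Bouajjani, Esparza and Touili [13]. They intersect abstractions of the path languages of a fixed number of pushdown processes, including commutative and first-occurrence abstractions. Here the number of components is unbounded, and the difficulty is to obtain one formula for all instances.

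Bozga, Iosif, Sangnier and Villani [14] prove that coverability is decidable for pebble-passing systems specified by graph grammars. Their class restricts the interaction types as well as the behaviors, so it is incomparable with the decidable side of Theorem 5. Delpy, Muscholl and Sutre [15] decide safety over tree topologies under a bound on the depth or on the number of phases. Their phase bound, like context bounding [16], restricts the runs under consideration. The bound of Lemma 5 is derived from the behaviors and loses no reachable marking.

The class **DS** is a known threshold for problems on finite inputs. Fleischer and Kufleitner [5] show that the intersection problem is PSPACE-complete for every variety of finite monoids not contained in **DS**. They encode computations in powers of $B_2^1$, following Beaudry, McKenzie and Thérien [7], and Lemma 2 uses the same idea. Ramsey arguments that rearrange words, akin to the proof of Lemma 5, occur in the work of Cano, Guaiana and Pin on partial commutations [17], and of Amarilli and Paperman on shuffles with group constraints [18].

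Building an automaton from representatives is the Myhill–Nerode method of Fellows and Langston [19]. Encoding Post's problem by synchronizing threads follows Ramalingam [9], and encoding it by numerals follows Paterson [10].

## 7. Conclusions and Future Work

We have determined which monoids give structural invariants that are WSκS-definable on all recursive architectures. Among finite monoids they are exactly those in **DS**, and traps are covered by one three-element member of this class. The same class separates decidable from undecidable parametric reachability for deterministic libraries with a write-once bit.

Several questions remain open. Theorem 5 does not classify nondeterministic libraries or libraries without a write-once bit, although Proposition 3 gives a sufficient condition for both. For monoids that satisfy an identity $x^i=x^j$ with $i\neq j$ but are not finitary, the invariant is not always definable, and we do not know whether its verification conditions can be decidable. Finally, our construction relies on Ramsey bounds, and we make no claim about its efficiency. Direct formulas for small monoids, such as small non-abelian groups, would be the next step toward an implementation.
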